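\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{\LARGE \bf
A rate-dependent small-gain theorem and a converse for exponential incremental input/output-to-state stability of distributed systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study exponential incremental input/output-to-state stability (i-IOSS) of discrete-time networks assembled from any number of copies of finitely many nonlinear subsystems. To each exponential growth rate $\lambda$ we attach a gain matrix $\Gamma(\lambda)$, which is obtained from estimates on single subsystems. Under a one-step growth bound, we prove that $\rho(\Gamma(\lambda))<1$ for all $\lambda\geq1$ implies exponential i-IOSS of all networks with nonexpansive links, with constants independent of the network. If process and measurement noise are additive and the subsystems are Lipschitz in the coupling variables, the condition is also necessary for this uniform property and determines the best uniform decay rate. Under the same assumptions, a version with indefinite storage functions is necessary and sufficient when the links are arbitrary time-varying permutations, and it admits undetectable subsystems. Both small-gain theorems of Gatke, Schiller, and M\"uller are special cases. The gain condition can be checked by local linear matrix inequalities, without loss for linear subsystems. In an example, the certified range of coupling strengths grows from $(0,1)$ to $(0,\infty)$.
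\end{abstract}

\section{INTRODUCTION}

Vehicle platoons, power grids, and process plants are built from many units of a few kinds, and their size and wiring change during operation. State estimation for such systems calls for a detectability guarantee that can be checked on single units and does not deteriorate as units are added. For nonlinear systems, the usual notion of detectability is incremental input/output-to-state stability (i-IOSS) \cite{sontag_97}, \cite{allan_21}. Its exponential form underlies stability guarantees for moving horizon estimation and can be certified by linear matrix inequalities (LMIs) \cite{schiller_23}, whose size, however, grows with the network.

Small-gain theory replaces such a global test by local ones. For input-to-state stability (ISS), it covers finite networks \cite{dashkovskiy_07}, \cite{dashkovskiy_11} and infinite ones \cite{mironchenko_21}, with applications to distributed observers \cite{noroozi_obs}; an abstract small-gain theorem with applications to detectability is given in \cite{ingalls_02}. Finite-step conditions are also necessary for exponential ISS \cite{noroozi_18}, \cite{noroozi_relaxed}, but they constrain multi-step solutions of the coupled system and hence involve neighborhoods that grow with the number of steps. Converse small-gain theorems are known for robust stability \cite{megretski_93}, \cite{shamma_94}, \cite{khong_18}. In dissipativity theory, \cite{jokic_19} derives neutral supply functions from additive Lyapunov functions of acyclic linear networks, and \cite{jang_25} gives sufficient conditions for stability under changing interconnections. The work closest to ours is that of Gatke, Schiller, and M\"uller \cite{gatke_26}. They show that a network of exponentially \mbox{i-IOSS} subsystems is exponentially i-IOSS if the matrix $G$ of i-IOSS gains satisfies $\rho(G)<1$, and they prove a Lyapunov counterpart. Both conditions are only sufficient, and the estimate in their first theorem depends on the number of subsystems.

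In this work, we show that i-IOSS gains can be arbitrarily conservative for this purpose, and we identify gains that are not. They differ from i-IOSS gains in two respects. First, they allow the error at a given time to be bounded by \emph{later} measurements. Second, they are computed separately for each exponential growth rate $\lambda$, much as the Hautus test \cite{hautus_70} treats each unstable mode separately. Under a one-step growth bound, the condition $\rho(\Gamma(\lambda))<1$ for all $\lambda\geq1$ yields exponential i-IOSS uniformly over all network sizes and all nonexpansive links. For additive noise and Lipschitz dependence on the couplings, we prove the converse. Under the same assumptions, we characterize uniform i-IOSS under arbitrary rewiring by local storage functions, from which we construct a Lyapunov function explicitly. The converse statements concern families of networks; we do not claim necessity for one fixed network.

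Storage functions without a sign constraint go back to cyclo-dissipativity \cite{hill_80}; see \cite{repasova_26} for a recent use. Indefinite storage functions and gains that depend on a rate are central to dominance theory \cite{forni_19}, \cite{padoan_19}, where a small-gain condition at a chosen rate separates dominant from transient modes. Our contribution is to combine different certificates across all rates into an i-IOSS estimate, and to prove that this procedure is lossless for nonlinear subsystems in the above sense.

Section~\ref{sec:setup} describes the networks. Sections~\ref{sec:IOSS} and~\ref{sec:lyap} contain the small-gain theorem and its Lyapunov version, and Section~\ref{sec:verif} the LMI test. Examples follow in Section~\ref{sec:example} and closing comments in Section~\ref{sec:conclusion}.

\subsection{Notation and preliminaries}

The set of integers in $[a,b]$ is $\mathbb{I}_{[a,b]}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, $\preceq$ for the semidefinite order, and $\mathbf{1}$ for the vector of ones. The symbol $\chi[\cdot]$ equals one if its argument is true and zero otherwise. For a given horizon $T$ and $\lambda>0$, we set $\|v\|_\lambda^2:=\sum_{t=0}^{T-1}\lambda^{-t}\|v_t\|^2$. A map is nonexpansive if it is Lipschitz with constant one. By Kirszbraun's theorem \cite{kirszbraun_34}, a nonexpansive map from a subset of $\mathbb{R}^n$ to $\mathbb{R}^m$ has a nonexpansive extension to $\mathbb{R}^n$. An entrywise nonnegative matrix $\Gamma$ satisfies $\rho(\Gamma)<1$ if and only if $\mu^T\Gamma<\mu^T$ componentwise for some positive vector $\mu$, and then $(I-\Gamma)^{-1}=\sum_{k\geq0}\Gamma^k$.

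\section{SETUP}
\label{sec:setup}

There are $M$ types of subsystems and a finite set $\mathcal{E}$ of channels. Channel $e$ leads from a sending type $s(e)$ to a receiving type $r(e)$, and we put $\mathcal{I}_i:=\{e:r(e)=i\}$ and $\mathcal{O}_i:=\{e:s(e)=i\}$. A subsystem of type $i\in\mathbb{I}_{[1,M]}$ obeys
\begin{equation}
x_{t+1}=f_i(x_t,u_t,w_t,z_t),\quad y_t=h_i(x_t,u_t,w_t,z_t),
\label{eq:sub}
\end{equation}
with state $x_t\in\mathbb{R}^{n_i}$, $n_i\geq1$, known input $u_t$ in a nonempty set $\mathbb{U}_i$, disturbance $w_t\in\mathbb{R}^{q_i}$, and output $y_t\in\mathbb{R}^{p_i}$. The coupling input $z_t=(z_t^e)_{e\in\mathcal{I}_i}\in\mathbb{R}^{m_i}$ has blocks $z_t^e\in\mathbb{R}^{n_{s(e)}}$.

A \emph{pair} of type $i$ and length $T\geq0$ consists of two solutions $(x,w,z,y)$ and $(\tilde x,\tilde w,\tilde z,\tilde y)$ of (\ref{eq:sub}) for $t\in\mathbb{I}_{[0,T-1]}$ with the same known input. Initial states, disturbances, and coupling inputs are arbitrary. With $\Delta x:=x-\tilde x$, and likewise for the other signals, we abbreviate
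\begin{equation*}
a_t:=\|\Delta x_t\|^2,\qquad d_t:=\|\Delta w_t\|^2+\|\Delta y_t\|^2 .
\end{equation*}

A \emph{network} contains $N_i\geq1$ copies of type $i$, each with its own known input and disturbance. Let $\bx^{(i)}_t$ stack the states of the copies of type $i$, and let $\bz_t^e$ stack the inputs $z_t^e$ of the copies of type $r(e)$. The copies are coupled by links
\begin{equation}
\bz_t^e=\Phi_{e,t}\big(\bx_t^{(s(e))}\big),\quad e\in\mathcal{E}.
\label{eq:link}
\end{equation}
A pair of the network consists of two of its solutions with the same known inputs, and $\ba_t$ and $\bd_t$ are the sums of $a_t$ and $d_t$ over all copies. We consider three families, each of which contains arbitrarily large networks:
\begin{itemize}
\item $\mathcal{L}$: all maps $\Phi_{e,t}$ are nonexpansive;
\item $\mathcal{L}_0\subseteq\mathcal{L}$: in addition, they do not depend on $t$;
\item $\mathcal{P}\subseteq\mathcal{L}$: $N_1=\dots=N_M$ and $\Phi_{e,t}=\Pi_{e,t}\otimes I$ with permutation matrices $\Pi_{e,t}$.
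\end{itemize}
Other Lipschitz constants can be absorbed into $f_i$ and $h_i$. In $\mathcal{P}$, each copy receives the exact states of its neighbors, but the neighbors may change at every step. The system studied in \cite{gatke_26} is the \emph{nominal network}, with $N_i=1$ and identity links. It belongs to all three families.

\begin{definition}[uniform exponential i-IOSS]
A family of networks is uniformly exponentially i-IOSS with rate $\sigma\in(0,1)$ if there is $K>0$ such that
\begin{equation}
\ba_t\leq K\sigma^t\ba_0+K\sum_{k=0}^{t-1}\sigma^{t-1-k}\bd_k
\label{eq:IOSS}
\end{equation}
for all networks in the family, all their pairs, and all $t\geq0$.
\label{def:IOSS}
\end{definition}

For a single network, this is equivalent to \cite[Def.~1]{gatke_26}. Square roots turn (\ref{eq:IOSS}) into the estimate used there, with decay factor $\sqrt\sigma$. Conversely, that estimate with decay factor $\eta$ gives (\ref{eq:IOSS}) for every $\sigma\in(\eta^2,1)$ by the Cauchy--Schwarz inequality.

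\begin{definition}[uniform Lyapunov function]
A family of networks admits a uniform Lyapunov function with rate $\sigma>0$ if there are $c_1,c_2,c_3>0$ and, for each network, a function $V$ of two network states such that $V_t:=V(\bx_t,\tilde\bx_t)$ satisfies
\begin{equation}
c_1\ba_t\leq V_t\leq c_2\ba_t,\qquad V_{t+1}\leq\sigma V_t+c_3\bd_t
\label{eq:lyap}
\end{equation}
along all pairs.
\label{def:lyap}
\end{definition}

If $\sigma<1$, iterating (\ref{eq:lyap}) gives (\ref{eq:IOSS}). Rates $\sigma\geq1$ occur as intermediate steps in the proofs.

\section{NONLINEAR DETECTABILITY OF THE NETWORKS}

\subsection{Uniform exponential i-IOSS property}
\label{sec:IOSS}

This section relates Definition~\ref{def:IOSS} to gains of single subsystems. Our standing assumption limits the growth of the error in one step.

\begin{assumption}
There is $L>1$ such that all pairs of all types satisfy $a_1\leq L(a_0+\|\Delta z_0\|^2+d_0)$.
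\label{ass:growth}
\end{assumption}

This holds if each $f_i$ is Lipschitz in $(x,w,z)$ uniformly in $u$, and also under the hypotheses of either theorem in \cite{gatke_26}. We set $\bar\lambda:=L(1+|\mathcal{E}|)$. The next assumption is needed only for necessity.

\begin{assumption}
For each type, $w=(w^x,w^y)\in\mathbb{R}^{n_i+p_i}$ and
\begin{equation*}
f_i=\bar f_i(x,u,z)+w^x,\qquad h_i=\bar h_i(x,u,z)+w^y,
\end{equation*}
where $z\mapsto(\bar f_i,\bar h_i)(x,u,z)$ is Lipschitz with a constant $L_z$ independent of $x$ and $u$.
\label{ass:add}
\end{assumption}

\begin{definition}[gain matrix at rate $\lambda$]
Numbers $\gamma_e\geq0$, $e\in\mathcal{E}$, are gains at rate $\lambda>0$ if there is $c>0$ such that all pairs of each type $i$ and each length $T$ satisfy
\begin{align}
\|\Delta x\|_\lambda^2&\leq\sum_{e\in\mathcal{I}_i}\gamma_e\|\Delta z^e\|_\lambda^2\nonumber\\
&\quad+c\bigg(a_0+\lambda^{-T}a_T+\sum_{t=0}^{T-1}\lambda^{-t}d_t\bigg).
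\label{eq:gain}
\end{align}
The corresponding gain matrix $\Gamma(\lambda)\in\mathbb{R}^{M\times M}$ has the entries $\Gamma_{ij}(\lambda):=\sum_{e\in\mathcal{I}_i\cap\mathcal{O}_j}\gamma_e$.
\label{def:gain}
\end{definition}

The terminal error $a_T$ appears on the \emph{right} of (\ref{eq:gain}), although it is the quantity we ultimately want to bound. Hence, (\ref{eq:gain}) at a single rate does not imply detectability, even without couplings. The gains and $c$ may depend on $\lambda$ in any way.

\begin{theorem}[rate-dependent small-gain theorem]
Let Assumption~\ref{ass:growth} hold, let $\lambda_0\in(0,1]$, and consider the statements:
\begin{itemize}
\item[(a)] For every $\lambda\geq\lambda_0$, there is a gain matrix at rate $\lambda$ with $\rho(\Gamma(\lambda))<1$.
\item[(b)] $\mathcal{L}$ is uniformly exponentially i-IOSS with a rate $\sigma<\lambda_0$.
\item[(c)] $\mathcal{L}_0$ is uniformly exponentially i-IOSS with a rate $\sigma<\lambda_0$.
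\end{itemize}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c), where (a) is needed only for $\lambda\in[\lambda_0,\bar\lambda]$. If Assumption~\ref{ass:add} holds as well, the three statements are equivalent.
\label{theo:IOSS}
\end{theorem}

The choice $\lambda_0=1$ corresponds to uniform exponential \mbox{i-IOSS} without a prescribed rate. The proof uses three lemmas. The first is the main step for sufficiency. It lowers the rate of a Lyapunov function from $\bar\lambda$ to below $\lambda_0$ in finitely many steps. This resembles the homotopy argument of \cite{megretski_97}, with the rate in place of the coupling strength.

\begin{lemma}
Let Assumption~\ref{ass:growth} hold, $\lambda_0\in(0,1]$, and $\mathcal{F}\subseteq\mathcal{L}$. Suppose that for each $\lambda\in[\lambda_0,\bar\lambda]$ there are $c=c(\lambda)>0$ and, for each network in $\mathcal{F}$, a real function $W$ of two network states such that, along all pairs,
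\begin{equation}
|W_t|\leq c\,\ba_t,\qquad W_{t+1}\leq\lambda W_t-\ba_t+c\,\bd_t.
\label{eq:W}
\end{equation}
Then $\mathcal{F}$ admits a uniform Lyapunov function with a rate smaller than $\lambda_0$.
\label{lem:glue}
\end{lemma}

\begin{proof}
If $W$ satisfies (\ref{eq:W}) at $\lambda$, then $2W$ satisfies it with constant $2c$ at every $\lambda'$ with $|\lambda'-\lambda|<1/(2c)$, since $2|\lambda-\lambda'||W_t|\leq\ba_t$. These open intervals cover $[\lambda_0-\varepsilon,\bar\lambda]$ for some $\varepsilon\in(0,\lambda_0)$. By compactness, there are $\bar\lambda=\sigma_0>\dots>\sigma_n=\lambda_0-\varepsilon$ and functions $W^1,\dots,W^n$ such that $W^j$ satisfies (\ref{eq:W}) at both $\sigma_{j-1}$ and $\sigma_j$. Neither the partition nor the constants depend on the network.

Summing Assumption~\ref{ass:growth} over all copies and using $\|\Delta\bz_t^e\|^2\leq\ba_t$ shows that $V^0_t:=\ba_t$ satisfies (\ref{eq:lyap}) with rate $\sigma_0$. It therefore suffices to prove the following claim: if $V$ satisfies (\ref{eq:lyap}) with rate $\sigma$, and $W$ satisfies (\ref{eq:W}) at $\sigma$ and at $\nu\in(0,\sigma)$, then there is a uniform Lyapunov function with rate $\nu$.

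For $v>0$ and $\zeta\in\mathbb{R}$, define
\begin{equation}
\Psi(v,\zeta):=\begin{cases}v+\zeta,&\zeta\geq0,\\ v\exp(\zeta/v),&\zeta\leq0,\end{cases}
\label{eq:Psi}
\end{equation}
and extend $\Psi$ continuously by $\Psi(0,\zeta):=\max\{\zeta,0\}$. For $v>0$, $\Psi$ is continuously differentiable. Its partial derivatives equal one if $\zeta\geq0$, and they are $(1-\zeta/v)\exp(\zeta/v)$ and $\exp(\zeta/v)$ if $\zeta\leq0$. All of them lie in $[0,1]$. Thus, on $v\geq0$, $\Psi$ is nondecreasing and nonexpansive in each argument.

Let $\vartheta:=\ln(\sigma/\nu)$, $\alpha:=c_2\sigma\vartheta$, and $V':=\Psi(V,\alpha W)$. Monotonicity gives
\begin{equation*}
c_1\exp(-\alpha c/c_1)\,\ba_t\leq V'_t\leq(c_2+\alpha c)\,\ba_t .
\end{equation*}
Since $\alpha\ba_t\geq\sigma\vartheta V_t$, we have for both $\lambda=\sigma$ and $\lambda=\nu$
\begin{equation}
V'_{t+1}\leq\Psi(\sigma V_t,\lambda\alpha W_t-\sigma\vartheta V_t)+(c_3+\alpha c)\bd_t .
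\label{eq:step}
\end{equation}
If $\ba_t=0$, the first term on the right vanishes. Let $\ba_t>0$. If $W_t\leq0$, we choose $\lambda=\sigma$, and the term equals
\begin{equation*}
\sigma V_t\exp(\alpha W_t/V_t-\vartheta)=\nu V'_t .
\end{equation*}
If $W_t>0$, we choose $\lambda=\nu$, and it is at most
\begin{equation*}
\Psi(\sigma V_t,-\sigma\vartheta V_t)+\nu\alpha W_t=\nu V_t+\nu\alpha W_t=\nu V'_t .
\end{equation*}
In all cases, (\ref{eq:step}) yields $V'_{t+1}\leq\nu V'_t+(c_3+\alpha c)\bd_t$, which proves the claim.
\end{proof}

Given functions $\phi_e:\mathbb{R}^{n_{s(e)}}\times\mathbb{R}^{n_{s(e)}}\to\mathbb{R}$, $e\in\mathcal{E}$, the \emph{net supply} to a pair of type $i$ is
\begin{equation}
S_t[\phi]:=\sum_{e\in\mathcal{I}_i}\phi_e(z_t^e,\tilde z_t^e)-\sum_{e\in\mathcal{O}_i}\phi_e(x_t,\tilde x_t).
\label{eq:supply}
\end{equation}
The second lemma is Willems' construction of the available storage \cite{willems_72}, with a terminal penalty.

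\begin{lemma}
Let $\lambda,c>0$, and let all pairs of type $i$ satisfy
\begin{equation}
\sum_{t=0}^{T-1}\lambda^{-t}\big(a_t-S_t[\phi]-c\,d_t\big)\leq c\,(a_0+\lambda^{-T}a_T).
\label{eq:sum}
\end{equation}
Then there is a function $W_i$ with $|W_i(x,\tilde x)|\leq(c/\lambda)\|x-\tilde x\|^2$ such that, along all pairs of type $i$,
\begin{equation}
W_i(x_{t+1},\tilde x_{t+1})\leq\lambda W_i(x_t,\tilde x_t)-a_t+S_t[\phi]+c\,d_t .
\label{eq:diss}
\end{equation}
\label{lem:storage}
\end{lemma}

\begin{proof}
Let $\ell_t:=a_t-S_t[\phi]-c\,d_t$. Define $\lambda W_i(x,\tilde x)$ as the supremum of $\sum_{t=0}^{T-1}\lambda^{-t}\ell_t-c\lambda^{-T}a_T$ over all $T\geq0$ and all pairs of length $T$ that start at $(x,\tilde x)$. It is at most $ca_0$ by (\ref{eq:sum}) and at least $-ca_0$ by the choice $T=0$. Restricting the supremum to pairs with a prescribed first step gives $\lambda W_i(x_0,\tilde x_0)\geq\ell_0+W_i(x_1,\tilde x_1)$, which is (\ref{eq:diss}).
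\end{proof}

The third lemma is a standard separation argument of Mazur--Orlicz type. As in the lossless S-procedure of \cite{megretski_93}, convexity is obtained by superposing trajectories. There the trajectories are shifted in time; here they run side by side in different copies.

\begin{lemma}
Let $\mathcal{B}$ and $\Omega$ be sets and $\mathbb{T}$ a compact interval. For $\pi\in\mathcal{B}$, let $J(\pi)\in\mathbb{R}$ and let $\beta_\pi:\Omega\to\mathbb{R}$ have finite support. Suppose that every finite list $(\pi_l)$ in $\mathcal{B}$, repetitions allowed, satisfies
\begin{equation}
\sum_lJ(\pi_l)\leq\sum_{\omega\in\Omega}\max_{\tau\in\mathbb{T}}\,\tau\beta(\omega),\quad\beta:=\sum_l\beta_{\pi_l}.
\label{eq:list}
\end{equation}
Then there is $\tau:\Omega\to\mathbb{T}$ such that $J(\pi)\leq\sum_\omega\tau(\omega)\beta_\pi(\omega)$ for all $\pi\in\mathcal{B}$.
\label{lem:mult}
\end{lemma}

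\begin{proof}
Fix a finite subset $\mathcal{B}_0$; only finitely many $\omega$ are relevant for it. By repetition and homogeneity, (\ref{eq:list}) holds for convex combinations over $\mathcal{B}_0$ with rational weights, and by continuity for all convex weights $\alpha_\pi$. This means
\begin{equation*}
\max_\alpha\min_\tau\sum_{\pi\in\mathcal{B}_0}\alpha_\pi\Big(J(\pi)-\sum_\omega\tau(\omega)\beta_\pi(\omega)\Big)\leq0 .
\end{equation*}
By von Neumann's minimax theorem, one $\tau$ serves all $\pi\in\mathcal{B}_0$. For each $\pi$, the admissible $\tau$ form a closed subset of the compact product space $\mathbb{T}^\Omega$. We have shown that these sets have the finite intersection property, so they have a common point.
\end{proof}

We can now prove Theorem~\ref{theo:IOSS}.

\begin{proof}
\emph{(a)$\Rightarrow$(b).} Fix $\lambda\in[\lambda_0,\bar\lambda]$. As in \cite{dashkovskiy_11}, \cite{gatke_26}, we weight the subsystems by a positive vector. Let $\mu^T:=\mathbf{1}^T(I-\Gamma(\lambda))^{-1}$ and $\tau_e:=\mu_{r(e)}\gamma_e\geq0$. The identity $\mu^T=\mathbf{1}^T+\mu^T\Gamma(\lambda)$ reads
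\begin{equation}
\mu_i=1+\sum_{e\in\mathcal{O}_i}\tau_e .
\label{eq:mu}
\end{equation}
Multiplying (\ref{eq:gain}) by $\mu_i$ therefore gives (\ref{eq:sum}), with a new constant and $\phi_e(\xi,\tilde\xi)=\tau_e\|\xi-\tilde\xi\|^2$. For a network in $\mathcal{L}$, let $W$ be the sum over all copies of the functions $W_i$ from Lemma~\ref{lem:storage}. The net supplies add up to
\begin{equation*}
\sum_{e\in\mathcal{E}}\tau_e\big(\|\Delta\bz_t^e\|^2-\|\Delta\bx_t^{(s(e))}\|^2\big)\leq0 .
\end{equation*}
Hence, (\ref{eq:W}) holds with a constant independent of the network, and Lemma~\ref{lem:glue} gives (b). The implication (b)$\Rightarrow$(c) is trivial.

\emph{(c)$\Rightarrow$(a).} Let Assumption~\ref{ass:add} hold, and take $K$ and $\sigma<\lambda_0$ from (c). Fix an integer $H\geq1$ with $\theta:=K\sigma^H<\lambda_0^H$, and let $\bar\tau:=2KL_z^2$. Let $\mathcal{B}$ be the set of all pairs of length $H$ of all types, and let $\Omega:=\mathcal{E}\times\mathbb{I}_{[0,H-1]}$. For $\pi\in\mathcal{B}$ of type $i$, put
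\begin{align}
J(\pi)&:=a_H-\theta a_0-2K\sum_{k=0}^{H-1}d_k,\label{eq:J}\\
\beta_\pi(e,k)&:=\chi[e\in\mathcal{I}_i]\,\|\Delta z_k^e\|^2-\chi[e\in\mathcal{O}_i]\,a_k.\nonumber
\end{align}

\emph{Step 1: embedding a list of pairs in a network.} Take a finite list in $\mathcal{B}$ and regard each entry as one copy. For each type, add one more copy that serves as a clock. Its two solutions coincide, its coupling inputs are zero, and its state at time $k$ is $kR$ times a fixed unit vector, where $R>0$ is chosen below. This is possible because $w^x$ is free. The clocks contribute nothing to $\ba_k$ and $\bd_k$, and the sum $\beta$ in (\ref{eq:list}) is
\begin{equation*}
\beta(e,k)=\|\Delta\bz_k^e\|^2-\|\Delta\bx_k^{(s(e))}\|^2 .
\end{equation*}
Whenever $\beta(e,k)>0$, move $\tilde\bz_k^e$ straight towards $\bz_k^e$ until their distance equals $\|\Delta\bx_k^{(s(e))}\|$. The squared displacement is at most $\beta(e,k)$, because $(p-q)^2\leq p^2-q^2$ for $p\geq q\geq0$. Then change the disturbances $\tilde w$ so that all states and outputs remain as they were. By Assumption~\ref{ass:add}, the new value $\bd'_k$ of $\bd_k$ satisfies
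\begin{equation}
\bd'_k\leq2\bd_k+2L_z^2\sum_{e\in\mathcal{E}}\max\{\beta(e,k),0\}.
\label{eq:dprime}
\end{equation}
For each $e$, consider the assignment, with the modified inputs,
\begin{equation*}
\bx_k^{(s(e))}\mapsto\bz_k^e,\quad\tilde\bx_k^{(s(e))}\mapsto\tilde\bz_k^e,\quad k\in\mathbb{I}_{[0,H-1]} .
\end{equation*}
By construction, it is well defined and nonexpansive on the two points belonging to the same $k$. Points belonging to different $k$ are at least $R$ apart, while the images do not depend on $R$. For large $R$, the whole assignment is thus nonexpansive, and Kirszbraun's theorem extends it to a time-invariant link $\Phi_e$. We have obtained a pair of a network in $\mathcal{L}_0$, so (c) gives $\ba_H\leq\theta\ba_0+K\sum_{k=0}^{H-1}\bd'_k$. Together with (\ref{eq:dprime}), this is (\ref{eq:list}) for $\mathbb{T}=[0,\bar\tau]$.

\emph{Step 2: decoupling.} Lemma~\ref{lem:mult} provides $\tau(e,k)\in[0,\bar\tau]$. With $\phi_e^k(\xi,\tilde\xi):=\tau(e,k)\|\xi-\tilde\xi\|^2$, every pair of length $H$ of every type satisfies
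\begin{equation}
a_H-\theta a_0\leq\sum_{k=0}^{H-1}\big(S_k[\phi^k]+2Kd_k\big).
\label{eq:window}
\end{equation}

\emph{Step 3: passing to the rate $\lambda$.} This step uses only (\ref{eq:window}), Assumption~\ref{ass:add}, and $\phi_e^k(0,0)=0$. For $\lambda\geq\lambda_0$, we have $\lambda^H>\theta$ and can define
\begin{equation}
\phi_e:=\frac{1}{\lambda^H-\theta}\sum_{k=0}^{H-1}\lambda^k\phi_e^k .
\label{eq:phi}
\end{equation}
Take a pair of length $T\geq1$. We turn it into a pair defined for all integers $t$, whose quantities are marked by primes. For $t\in\mathbb{I}_{[0,T-1]}$, keep the states, known inputs, coupling inputs, and measurement noises. For all other $t$, set the states, coupling inputs, and measurement noises of both solutions to zero, and pick any common known input. Choose the process noises so that (\ref{eq:sub}) holds. Then $d'_{-1}=a_0$, $d'_t=d_t$ for $t\in\mathbb{I}_{[0,T-2]}$, $d'_{T-1}\leq2d_{T-1}+2a_T$, and $d'_t=0$ otherwise. The state errors and net supplies vanish outside $\mathbb{I}_{[0,T-1]}$.

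Apply (\ref{eq:window}) to the window starting at time $j$, multiply by $\lambda^{-j}$, and sum over all integers $j$. Every finitely supported sequence $v$ satisfies $\sum_j\lambda^{-j}v_{j+k}=\lambda^k\sum_t\lambda^{-t}v_t$. Consequently,
\begin{align*}
&(\lambda^H-\theta)\sum_{t=0}^{T-1}\lambda^{-t}\big(a_t-S_t[\phi]\big)\\
&\leq2K\bigg(\sum_{k=0}^{H-1}\lambda^k\bigg)\bigg(\lambda a_0+2\lambda^{1-T}a_T+2\sum_{t=0}^{T-1}\lambda^{-t}d_t\bigg).
\end{align*}
Thus, (\ref{eq:sum}) holds with a constant $c$ independent of the pair and of $T$. For $T=0$, (\ref{eq:sum}) is trivial.

\emph{Step 4: the gain matrix.} By (\ref{eq:phi}), $\phi_e(\xi,\tilde\xi)=\tau_e\|\xi-\tilde\xi\|^2$ for some $\tau_e\geq0$. Define $\mu$ by (\ref{eq:mu}) and divide (\ref{eq:sum}) by $\mu_i$. This gives (\ref{eq:gain}) with $\gamma_e=\tau_e/\mu_{r(e)}$. Since $\mu^T\Gamma(\lambda)=\mu^T-\mathbf{1}^T$, we conclude that $\rho(\Gamma(\lambda))<1$.
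\end{proof}

\begin{remark}
Theorem~\ref{theo:IOSS} contains \cite[Thm.~1]{gatke_26}. There, subsystem $i$ has one input $z^j$ for each neighbor $j$ and satisfies
\begin{align}
\|\Delta x_t\|&\leq c\,\eta_i^t\|\Delta x_0\|\nonumber\\
&\quad+\sum_{k=0}^{t-1}\eta_i^{t-1-k}\Big(c\sqrt{d_k}+\sum_jg_{ij}\|\Delta z_k^j\|\Big)
\label{eq:old}
\end{align}
with $\eta_i\in(0,1)$, and $G:=[g_{ij}/(1-\eta_i)]$ satisfies $\rho(G)<1$. For $t=1$, (\ref{eq:old}) gives Assumption~\ref{ass:growth}. For $\lambda\geq1$, Young's convolution inequality and $g_{ij}/(\sqrt\lambda-\eta_i)\leq G_{ij}$ give
\begin{equation*}
\|\Delta x\|_\lambda\leq\sum_jG_{ij}\|\Delta z^j\|_\lambda+c'\Big(a_0+\sum_{t=0}^{T-1}\lambda^{-t}d_t\Big)^{1/2}
\end{equation*}
for some $c'$. The vector $v:=(I-G)^{-1}\mathbf{1}$ is positive and $Gv\leq v$, so $(\sum_jG_{ij}\zeta_j)^2\leq v_i\sum_jG_{ij}\zeta_j^2/v_j$ by the Cauchy--Schwarz inequality. Hence, for each $\varepsilon>0$, $[(1+\varepsilon)v_iG_{ij}/v_j]$ is a gain matrix at every rate $\lambda\geq1$. Its spectral radius is $(1+\varepsilon)\rho(G)$, so (a) holds with $\lambda_0=1$. In particular, the hypotheses of \cite[Thm.~1]{gatke_26} yield one estimate for all of $\mathcal{L}$, whatever the number of copies.
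\label{rem:old}
\end{remark}

\begin{remark}
Let Assumptions~\ref{ass:growth} and~\ref{ass:add} hold, and let $\mathcal{L}$ be uniformly exponentially i-IOSS. Varying $\lambda_0$ in Theorem~\ref{theo:IOSS} shows that the infimum of the uniform rates equals the largest $\lambda>0$ at which no gain matrix has spectral radius below one. It is zero if there is no such $\lambda$.
\end{remark}

\subsection{Lyapunov characterization}
\label{sec:lyap}

The family $\mathcal{L}$ allows links to be cut, so a subsystem cannot rely on the sensors of its neighbors. In $\mathcal{P}$ it can. The exact condition for $\mathcal{P}$ is obtained by admitting supply functions of any shape and sign.

\begin{definition}[local storage functions at rate $\lambda$]
The subsystems admit local storage functions at rate $\lambda>0$ if there are $c>0$ and real functions $W_i$, $i\in\mathbb{I}_{[1,M]}$, and $\phi_e$, $e\in\mathcal{E}$, such that
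\begin{equation*}
|W_i(x,\tilde x)|\leq c\|x-\tilde x\|^2,\quad|\phi_e(\xi,\tilde\xi)|\leq c\|\xi-\tilde\xi\|^2,
\end{equation*}
and (\ref{eq:diss}) holds along all pairs of each type $i$.
\label{def:storage}
\end{definition}

\begin{theorem}[i-IOSS under arbitrary rewiring]
Let Assumption~\ref{ass:growth} hold, let $\lambda_0\in(0,1]$, and consider the statements:
\begin{itemize}
\item[(a)] The subsystems admit local storage functions at every rate $\lambda\geq\lambda_0$.
\item[(b)] $\mathcal{P}$ admits a uniform Lyapunov function with a rate $\sigma<\lambda_0$.
\item[(c)] $\mathcal{P}$ is uniformly exponentially i-IOSS with a rate $\sigma<\lambda_0$.
\end{itemize}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c), where (a) is needed only for $\lambda\in[\lambda_0,\bar\lambda]$. If Assumption~\ref{ass:add} holds as well, the three statements are equivalent.
\label{theo:lyap}
\end{theorem}

Sufficiency uses that the supplies are neutral in the sense of \cite{willems_72}. In the converse, the functions $\phi_e$ arise as dual variables of a matching problem, like Kantorovich potentials in optimal transport.

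\begin{proof}
Both solutions of a pair of a network in $\mathcal{P}$ use the same permutations, so the net supplies (\ref{eq:supply}) add up to zero. Under (a), the sum of the $W_i$ over all copies thus satisfies (\ref{eq:W}), and Lemma~\ref{lem:glue} gives (b). Iterating (\ref{eq:lyap}) gives (c).

Now let (c) and Assumption~\ref{ass:add} hold. Define $H$, $\theta$, $\bar\tau$, $\mathcal{B}$, and $J$ as in the proof of Theorem~\ref{theo:IOSS}. Let $\Omega$ consist of all $\omega=(e,k,\xi,\tilde\xi)$ with $e\in\mathcal{E}$, $k\in\mathbb{I}_{[0,H-1]}$, and $\xi,\tilde\xi\in\mathbb{R}^{n_{s(e)}}$. We say that $\pi\in\mathcal{B}$ \emph{requests} $\omega$ if it has type $r(e)$ and $(z_k^e,\tilde z_k^e)=(\xi,\tilde\xi)$. It \emph{offers} $\omega$ if it has type $s(e)$ and $(x_k,\tilde x_k)=(\xi,\tilde\xi)$. The function
\begin{equation*}
\beta_\pi(\omega):=\|\xi-\tilde\xi\|^2\big(\chi[\pi\text{ requests }\omega]-\chi[\pi\text{ offers }\omega]\big)
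\end{equation*}
has finite support.

Take a finite list in $\mathcal{B}$ and regard each entry as one copy. We add \emph{idle} copies, whose two solutions have the same constant state and zero output, and choose the wiring as follows.
\begin{enumerate}
\item For each $\omega=(e,k,\xi,\tilde\xi)$, match as many requests as possible with distinct offers. Connect the matched copies through channel $e$ at time $k$.
\item For each unmatched request, add an idle copy of type $s(e)$ with state $\xi$ and connect it to the requesting copy. This changes the input $\tilde z_k^e$ of the latter from $\tilde\xi$ to $\xi$.
\item Add idle copies with state zero until all types have equally many copies. For each $(e,k)$, complete the connections made so far to a permutation. For $t\geq H$, use any permutations.
\end{enumerate}
All inputs of the listed copies are connected in 1) and 2). Hence, the connections made in 3) for $k<H$ end at idle copies, and they carry a nonzero difference only if they start at an unmatched offer. Choose the disturbances so that the listed copies keep their states and outputs and the added copies are idle. For a listed copy, only $\tilde w_k$ changes, by at most $L_z$ times the change of $\tilde z_k$. An idle copy has $d_k\leq L_z^2\|\Delta z_k\|^2$. The number of unmatched requests or offers of $\omega$, multiplied by $\|\xi-\tilde\xi\|^2$, equals $|\beta(\omega)|$. Therefore,
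\begin{equation*}
\sum_{k=0}^{H-1}\bd'_k\leq2\sum_{k=0}^{H-1}\bd_k+2L_z^2\sum_{\omega\in\Omega}|\beta(\omega)|,
\end{equation*}
where $\bd_k$ refers to the list and $\bd'_k$ to the constructed pair of a network in $\mathcal{P}$. By (c), $\ba_H\leq\theta\ba_0+K\sum_{k=0}^{H-1}\bd'_k$, and (\ref{eq:list}) follows with $\mathbb{T}=[-\bar\tau,\bar\tau]$.

Lemma~\ref{lem:mult} now gives (\ref{eq:window}) with $\phi_e^k(\xi,\tilde\xi):=\tau(e,k,\xi,\tilde\xi)\|\xi-\tilde\xi\|^2$. For each $\lambda\geq\lambda_0$, Step~3 of the proof of Theorem~\ref{theo:IOSS} gives (\ref{eq:sum}) for the functions (\ref{eq:phi}), which are quadratically bounded since $|\tau|\leq\bar\tau$. Lemma~\ref{lem:storage} yields (a).
\end{proof}

\begin{remark}
In both theorems, the Lyapunov function is obtained from $V^0=\|\bx-\tilde\bx\|^2$ by the recursion
\begin{equation}
V^j=\Psi(V^{j-1},\alpha_jW^j),\quad j\in\mathbb{I}_{[1,n]}.
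\label{eq:rec}
\end{equation}
Each $W^j$ is a sum of local functions, and $n$ and the weights $\alpha_j$ do not depend on the network. Section~\ref{sec:example} shows that (\ref{eq:rec}) cannot in general be replaced by a sum of local functions.
\end{remark}

\begin{remark}
Theorem~\ref{theo:lyap} contains \cite[Thm.~2]{gatke_26}. There, functions $V_i$ with positive definite quadratic lower and upper bounds satisfy
\begin{equation*}
V_{i,t+1}\leq(1-\varepsilon_i)V_{i,t}+\sum_j\hat\gamma_{ij}V_j(z_t^j,\tilde z_t^j)+c\,d_t
\end{equation*}
with $\varepsilon_i\in(0,1)$ and $\rho([\hat\gamma_{ij}/\varepsilon_i])<1$. This implies Assumption~\ref{ass:growth}, and there is a positive vector $\mu$ with $\mu_j\varepsilon_j>\sum_i\mu_i\hat\gamma_{ij}$ for all $j$. After scaling $\mu$ up, (\ref{eq:diss}) holds at $\lambda=1$ with $W_i=\mu_iV_i$ and $\phi_e=\mu_i\hat\gamma_{ij}V_j$ for the channel $e$ from $j$ to $i$. As $W_i\geq0$, it then holds at all $\lambda\geq1$. This also explains why a single rate suffices when the storage functions are nonnegative.
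\end{remark}

\subsection{Verification}
\label{sec:verif}

We now turn the gain condition into LMIs of the size of one subsystem. They are modeled on those in \cite{schiller_23}, \cite{gatke_26}, but the matrices $P_i$ may be indefinite and the rate may exceed one. For each type, let $\mathbb{J}_i$ be a set of matrix tuples such that every pair satisfies
\begin{align*}
\Delta x_1&=A\Delta x_0+B\Delta w_0+E\Delta z_0,\\
\Delta y_0&=C\Delta x_0+D\Delta w_0+F\Delta z_0
\end{align*}
for some $(A,B,E,C,D,F)\in\mathbb{J}_i$. If $f_i$ and $h_i$ are continuously differentiable in $(x,w,z)$, the closed convex hull of their Jacobians is such a set. For a linear subsystem, we take the single tuple of its system matrices.

\begin{proposition}
Fix $\lambda>0$. Consider the LMIs
\begin{align}
&(A\;\,B\;\,E)^TP_i(A\;\,B\;\,E)-c_y(C\;\,D\;\,F)^T(C\;\,D\;\,F)\nonumber\\
&\qquad\preceq\mathrm{diag}\big(\lambda P_i-\mu_iI,\;c_wI,\;\Theta_i\big)
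\label{eq:lmi}
\end{align}
for all $i$ and all tuples in $\mathbb{J}_i$, in the variables $P_i=P_i^T$ and $\tau_e,c_w,c_y\geq0$. Here, $\mu_i$ is given by (\ref{eq:mu}) and $\Theta_i:=\mathrm{diag}(\tau_eI)_{e\in\mathcal{I}_i}$.
\begin{itemize}
\item[(i)] If (\ref{eq:lmi}) is feasible, there is a gain matrix at rate $\lambda$ with $\rho(\Gamma(\lambda))<1$.
\item[(ii)] If all subsystems are linear and (\ref{eq:lmi}) is infeasible, then some network in $\mathcal{L}$ with $N_i=n_i+m_i$ and linear time-varying links has a pair with $\bd_t=0$ and $\ba_t=\lambda^t\ba_0>0$ for all $t$.
\end{itemize}
\label{prop:verif}
\end{proposition}

Part (ii) uses the separation and factorization argument known from Rantzer's proof of the Kalman--Yakubovich--Popov lemma \cite{rantzer_96}.

\begin{proof}
(i) With $W_t:=\Delta x_t^TP_i\Delta x_t$ and $c:=\max\{c_w,c_y\}$, (\ref{eq:lmi}) gives
\begin{equation*}
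\mu_ia_t\leq\lambda W_t-W_{t+1}+c\,d_t+\sum_{e\in\mathcal{I}_i}\tau_e\|\Delta z_t^e\|^2 .
\end{equation*}
Multiply by $\lambda^{-t}/\mu_i$ and sum over $t$. The storage terms telescope to $\lambda(W_0-\lambda^{-T}W_T)/\mu_i$, so (\ref{eq:gain}) holds with $\gamma_e=\tau_e/\mu_{r(e)}$. As in Step~4 above, $\rho(\Gamma(\lambda))<1$.

(ii) We omit the index $i$ on the system matrices. The matrices
\begin{align*}
Q_i&:=(A\;\,E)^TP_i(A\;\,E)-c_y(C\;\,F)^T(C\;\,F)\\
&\qquad-\mathrm{diag}\big(\lambda P_i-(\mu_i-1)I,\;\Theta_i\big)
\end{align*}
depend linearly on $(P,\tau,c_y)$. If all $Q_i$ could be made negative definite, scaling would give $Q_i\preceq-2I$, and (\ref{eq:lmi}) would hold for large $c_w$ by a Schur complement. Hence, the convex cone of attainable tuples $(Q_i)$ does not meet the open cone of negative definite tuples. By separation, there are $Y_i\succeq0$, not all zero, with $\sum_i\mathrm{tr}(Q_iY_i)\geq0$ for all admissible variables.

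Write $Y_i=\binom{X_i}{Z_i}\binom{X_i}{Z_i}^T$, where $X_i$ has $n_i$ rows and $n_i+m_i$ columns, and split $Z_i$ into row blocks $Z^e$, $e\in\mathcal{I}_i$. Varying $P_i$, $c_y$, and $\tau_e$ separately yields
\begin{gather*}
(AX_i+EZ_i)(AX_i+EZ_i)^T=\lambda X_iX_i^T,\\
CX_i+FZ_i=0,\qquad\|Z^e\|_F\leq\|X_{s(e)}\|_F .
\end{gather*}
By the last relation, not all $X_i$ vanish. By the first, $AX_i+EZ_i=\sqrt\lambda X_iU_i$ for an orthogonal matrix $U_i$. Use the columns of $\lambda^{t/2}X_iU_i^t$ and $\lambda^{t/2}Z_iU_i^t$ as the differences $\Delta x_t$ and $\Delta z_t$ of the copies of type $i$. They solve the difference dynamics with $\Delta w_t=0$ and $\Delta y_t=0$, and $\ba_t=\lambda^t\ba_0>0$. Finally, $\|\Delta\bz_t^e\|\leq\|\Delta\bx_t^{(s(e))}\|$, so a linear map $\Phi_{e,t}$ of norm at most one sends $\Delta\bx_t^{(s(e))}$ to $\Delta\bz_t^e$.
\end{proof}

\begin{remark}
Inequality (\ref{eq:lmi}) is affine in $\lambda$, so a solution common to the endpoints of an interval is valid on the whole interval. Moreover, doubling a solution at $\lambda$ gives a solution at all nearby rates. If (\ref{eq:lmi}) is feasible at every $\lambda\in[\lambda_0,\bar\lambda]$, this can therefore be certified on every sufficiently fine finite partition. For linear subsystems, Proposition~\ref{prop:verif} shows that such a certificate exists if and only if Theorem~\ref{theo:IOSS}(b) holds, even without Assumption~\ref{ass:add}. For nonlinear subsystems, (\ref{eq:lmi}) is only sufficient, and since $P_i$ may be indefinite, it is in general not enough to check the extreme points of $\mathbb{J}_i$.
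\end{remark}

\section{EXAMPLES}
\label{sec:example}

We discuss three examples in which the conditions can be evaluated by hand. Table~\ref{tab:sgc} summarizes the outcome.

\emph{1) Train.} The carriages in \cite[Sec.~IV]{gatke_26} have the form
\begin{align*}
x_{1,t+1}&=x_{1,t}+\delta x_{2,t}+w_{1,t},\\
x_{2,t+1}&=\psi(x_t,u_t,z_t)+w_{2,t},\qquad y_t=x_{1,t}+w_{3,t},
\end{align*}
where $\delta>0$ and $\psi$ describes springs and cubic dampers. As in \cite{gatke_26}, only a bounded range of velocities is of interest. We continue the dampers linearly outside this range, so that $\psi$ is Lipschitz and Assumption~\ref{ass:growth} holds. A train of any length belongs to $\mathcal{L}$, with one type and two channels whose links are the forward and backward shifts. Two binary entries of $u$ switch off the missing neighbors at the ends.

For $t<T$, the output equation gives $|\Delta x_{1,t}|^2\leq2d_t$, and the position equation gives
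\begin{equation*}
\delta^2|\Delta x_{2,t}|^2\leq3|\Delta x_{1,t+1}|^2+9d_t .
\end{equation*}
Here, $|\Delta x_{1,t+1}|^2$ is at most $2d_{t+1}$ if $t<T-1$ and at most $a_T$ if $t=T-1$. Thus, (\ref{eq:gain}) holds with $\Gamma(\lambda)=0$ at every rate. The train is exponentially i-IOSS, uniformly in its length, for \emph{all} masses, springs, and dampers. For the parameters used in \cite{gatke_26}, the test $\rho(G)<1$ is reported to fail with four carriages, while the Lyapunov test there succeeds.

\emph{2) Gains that peak at different rates.} Consider two scalar types, each feeding the other, with
\begin{equation}
x_{t+1}=\kappa z_t+w_t^x,\qquad y_t=\kappa z_t-b_ix_t+w_t^y,
\label{eq:ex2}
\end{equation}
where $\kappa>0$ and $b_1,b_2\geq1$. Both assumptions hold, and $\Delta x_{t+1}=b_i\Delta x_t+\epsilon_t$ with $\epsilon_t^2\leq3d_t$. Since $\sum_{t=0}^{T-1}\lambda^{-t}a_{t+1}=\lambda(\|\Delta x\|_\lambda^2-a_0+\lambda^{-T}a_T)$, the triangle inequality gives
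\begin{equation}
|\sqrt\lambda-b_i|\,\|\Delta x\|_\lambda\leq\|\epsilon\|_\lambda+\sqrt{\lambda(a_0+\lambda^{-T}a_T)} .
\label{eq:scalar}
\end{equation}
Hence, type $i$ has gain zero at every rate $\lambda\neq b_i^2$. At $\lambda=b_i^2$, the output equation shows that every number above $\kappa^2/b_i^2$ is a gain. No number below $\kappa^2/b_i^2$ is a gain, as is seen by inserting
\begin{equation}
\Delta x_t=b_i^t,\quad\Delta z_t=b_i^{t+1}/\kappa,\quad d_t=0
\label{eq:mode}
\end{equation}
in (\ref{eq:gain}) and letting $T\to\infty$. The spectral radius of $\Gamma(\lambda)$ is the geometric mean of the two gains. By Theorem~\ref{theo:IOSS}, $\mathcal{L}$ is uniformly exponentially i-IOSS if and only if
\begin{equation*}
b_1\neq b_2\qquad\text{or}\qquad\kappa<b_1=b_2 .
\end{equation*}
If $b_1=b_2\leq\kappa$, the gain condition fails at the single rate $b_1^2$, which can be any number in $[1,\infty)$. Testing $\lambda=1$ alone is therefore not enough.

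In comparison, insert (\ref{eq:mode}) in (\ref{eq:old}), divide by $b_i^t$, and let $t\to\infty$. This gives $g_{ij}\geq\kappa(1-\eta_i/b_i)\geq\kappa(1-\eta_i)$, so $\rho(G)\geq\kappa$ for every admissible choice of constants. Since $g_{ij}=\kappa$ is admissible for arbitrarily small $\eta_i$, \cite[Thm.~1]{gatke_26} applies exactly when $\kappa<1$.

Now let $(b_1,b_2,\kappa)=(1,4,2)$. Then even the nominal network has no Lyapunov function with rate below one that is a sum of local functions, such as the one constructed in \cite[Thm.~2]{gatke_26}. Indeed, suppose that $V(\bx,0)=v_1(x^{(1)})+v_2(x^{(2)})$, where we may assume $v_i(0)=0$. Without disturbances, the state $(2\xi,\xi)$ has zero output and successor $(2\xi,4\xi)$. Thus, (\ref{eq:lyap}) gives $v_2(4\xi)\leq v_2(\xi)$ for all $\xi$, which contradicts $v_2(\xi)\geq c_1\xi^2$.

\emph{3) A subsystem without a sensor.} Let there be one channel, from type 2 to type 1, and let $x_{t+1}=b_ix_t+w_t^x$ with distinct $b_1,b_2\geq1$. Type 1 measures $y_t=x_t-z_t+w_t^y$. Type 2 has the output $y_t=w_t^y$ and is thus not i-IOSS, so neither theorem of \cite{gatke_26} applies. Both types satisfy (\ref{eq:scalar}) with $\epsilon_t=\Delta w_t^x$.

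For $\lambda\neq b_2^2$, take $\phi(\xi,\tilde\xi)=2|\xi-\tilde\xi|^2$. Then $a_t-S_t[\phi]$ is at most $4d_t$ for type 1 and equals $3a_t$ for type 2. For $\lambda=b_2^2$, take $\phi(\xi,\tilde\xi)=-|\xi-\tilde\xi|^2$. Then $a_t-S_t[\phi]$ is at most $3a_t+4d_t$ for type 1 and vanishes for type 2. In both cases, (\ref{eq:scalar}) gives (\ref{eq:sum}). By Lemma~\ref{lem:storage} and Theorem~\ref{theo:lyap}, $\mathcal{P}$ is uniformly exponentially i-IOSS.

\begin{table}
\centering
\caption{Cases certified by the small-gain conditions}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Example} & \textbf{$\rho(G)<1$, \cite{gatke_26}} & \textbf{Theorems \ref{theo:IOSS}, \ref{theo:lyap}} \\
\hline
1) & three carriages & all lengths and \\
 & (parameters of \cite{gatke_26}) & all parameters \\
\hline
2), $b_1=b_2$ & $\kappa<1$ & $\kappa<b_1$ \\
\hline
2), $b_1\neq b_2$ & $\kappa<1$ & all $\kappa$ \\
\hline
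3) & none & all $b_1\neq b_2$ \\
\hline
\end{tabular}
\label{tab:sgc}
\end{table}

\section{CONCLUSION}
\label{sec:conclusion}

We have replaced the single small-gain condition on i-IOSS gains by one condition for each exponential growth rate. Under a one-step growth bound, these conditions give exponential i-IOSS and an explicit Lyapunov function, with constants independent of the size and wiring of the network. For additive noise and Lipschitz dependence on the couplings, they are also necessary for the uniform property: gain matrices are exact for nonexpansive links, and local storage functions are exact for arbitrary rewiring. For linear subsystems, the gain condition is equivalent to the existence of a finite LMI certificate. A converse for nonlinear subsystems with general disturbances, and a version for non-exponential i-IOSS, are not covered here.

\end{document}
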